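# Equilibria of the Capital Asset Pricing Model with Margin Requirements When Beliefs Are Estimated from Gaussian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin requirements on short sales make the heterogeneous-belief capital asset pricing model (CAPM) a non-monotone equilibrium problem, in which two investors can already generate exponentially many equilibria. We study typical markets instead. Each of $K$ investors independently holds Gaussian estimates of the means of $J$ assets, and a covariance matrix equal to a full-rank Wishart matrix plus an arbitrary factor part of rank at most $d$. Assets are freely disposable, and the interest rate $r$ and every margin $m$ satisfy $(1-rm)/(1+r)\ge 3-2\sqrt2$. For fixed $K$ and $d$ and polynomially bounded data, we prove that with high probability the number of equilibria is polynomial and a pivoting algorithm finds an exact one in polynomially many arithmetic operations. The covariance matrices may be nearly singular. We also prove that every equilibrium statistically resembles the equilibrium of $J$ independent one-asset markets governed by at most $K(d+2)$ scalars. For large symmetric markets with small margin costs, this gives an explicit criterion for whether margins raise or lower the average price.

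**Key words:** Finance; Equilibrium price; Margin requirement; Average-case complexity; Wishart matrix.

## 1 Introduction

Lintner (1969) showed that the CAPM can still be solved in closed form when investors disagree. This ceases to be true once short selling is restricted. Miller (1977) argued that restrictions raise prices by sidelining pessimists. Jarrow (1980) confirmed this for investors who agree on covariances, and showed that otherwise prices can move in either direction. Margin requirements add a further difficulty, because the cost of a short position is proportional to the unknown price. Ma et al. (2018) showed that they can make prices indeterminate.

Tong et al. (2017) therefore studied the model numerically. They proposed a tâtonnement algorithm and proved its convergence, assuming a unique equilibrium and an eigenvalue condition that makes demand monotone. They solved random markets with up to 100 assets, generating each covariance matrix as $SS^\top$ for a random square matrix $S$. They also examined the price effect of margins in one small example. Two questions remain. Are large random markets tractable, although their covariance matrices are too ill conditioned for the eigenvalue condition? And what do margins do to prices in such markets?

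Existing theory does not answer either question. Non-monotone exchange markets are PPAD-hard in the worst case (Chen et al. (2017)), although pivoting algorithms for market equilibrium can be fast in random experiments (Garg et al. (2015)). The classical probabilistic analyses of pivoting concern linear programs (Smale (1983), Spielman and Teng (2004)). Random games are solved by searching for equilibria of small support (Bárány et al. (2007); see also Collevecchio et al. (2025)), whereas equilibrium portfolios here need not be sparse.

Typical solutions have been computed by the non-rigorous replica method for a single investor with an asymmetric $\ell_1$ cost (Kondor et al. (2019)) and for economies that reduce to one optimization problem (De Martino et al. (2007)). Among rigorous methods, two-sided Gaussian comparison requires convexity (Thrampoulidis et al. (2015)), and message passing describes the solution reached by a particular iteration (Bayati and Montanari (2012)). Our method is closest to the Kac–Rice approach. McLennan (2005) used an integral formula of this kind to count Nash equilibria, and Asgari et al. (2025) use one to locate the local minima of an empirical risk. The latter bounds are on the exponential scale, which is too coarse for a polynomial running time.

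In this paper we address both questions for independent Gaussian and Wishart beliefs, under the mild bound on margins in Assumption A1 below. Let $M$ bound the dimensions and magnitudes of the data.

- With probability at least $1-1/M$, there are at most $M^{O(K(d+1))}$ equilibria, and an algorithm of the type of Lemke (1965) finds one in $M^{O(K(d+1))}$ arithmetic operations (Theorem 1). This is polynomial for fixed $K$ and $d$. The underlying means, factor parts, supplies, risk aversions and margins may be chosen by an adversary before the samples are drawn.
- All equilibria simultaneously inherit the high-probability properties of a market with uncorrelated assets and suitably adjusted risk aversions and beliefs (Theorem 2). For fixed $K$ and $d$, bounded data and a limiting ratio of assets to observations in $(0,1)$, the adjustments asymptotically solve at most $K(d+2)$ explicit equations (Corollary 1).
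- In a large symmetric market, small margin costs raise the average price if disagreement about means exceeds a threshold, and lower it if disagreement is below the threshold (Theorem 3).

The key step is Proposition 2. For every pattern of long, short and zero positions, it bounds the second moment of the random Jacobian determinant in terms of the Jacobian of a market with uncorrelated assets, losing only a polynomial factor per investor. The number of equilibria in any set can then be compared with a probability, and probabilities can be summed over exponentially many patterns.

Section 2 presents the model and Section 3 the algorithm. Section 4 contains the probabilistic analysis. Section 5 treats the price effect of margins, and Section 6 concludes.

## 2 A CAPM Model with Margin Requirements and Estimated Beliefs

We use the model of Tong et al. (2017). There are $K$ investors, a riskless asset with interest rate $r>0$, and $J$ risky assets with prices $p_j\ge0$ and supplies $N_j>0$. Investor $k$ has risk aversion $\alpha_k>0$ and believes that payoffs have mean $\mu^k$ and covariance matrix $\Sigma^k$. To short asset $j$, the investor deposits a fraction $m_j^k\ge0$ of its price, and neither the deposit nor the proceeds earn interest. Put
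$$q_j=(1+r)p_j,\qquad \theta_j^k=\frac{1-rm_j^k}{1+r}<1 .$$
By equation (7) of that paper, the portfolio $\phi^k\in\mathbb R^J$ minimizes
$$\frac{\alpha_k}{2}\phi^\top\Sigma^k\phi-(\mu^k)^\top\phi+\sum_j q_j\big(\phi_j^+-\theta_j^k\phi_j^-\big).$$
Thus $\phi^k$ is optimal exactly when the marginal valuations $\pi^k=\mu^k-\alpha_k\Sigma^k\phi^k$ satisfy
$$\theta_j^kq_j\le\pi_j^k\le q_j,\qquad \phi_j^k>0\Rightarrow\pi_j^k=q_j,\qquad \phi_j^k<0\Rightarrow\pi_j^k=\theta_j^kq_j. \tag{1}$$

A *state* is a vector $x=(\phi,\pi)\in\mathbb R^{2KJ}$. For $\lambda\ge1$, let $\mathcal G_\lambda$ be the set of states for which some $q\ge0$ satisfies (1) and
$$\sum_k\phi_j^k\le\lambda N_j,\quad\text{with equality if }q_j>0. \tag{2}$$
The state determines the prices through $q_j=\max_k\pi_j^k$.

**Definition 1.** An *equilibrium at supply $\lambda N$* is a state $x\in\mathcal G_\lambda$ such that
$$\pi^k+\alpha_k\Sigma^k\phi^k=\mu^k\quad\text{for all }k. \tag{3}$$
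When the supply is not mentioned, $\lambda=1$.

Condition (2) allows free disposal, without which nonnegative clearing prices need not exist. Every equilibrium of Tong et al. (2017) with nonnegative prices satisfies Definition 1, and the two notions agree when all prices are positive.

**Assumptions**

**A1.** $\theta_j^k\ge3-2\sqrt2$ for all $j,k$.

**A2.** $\mu^k\sim\mathcal N(\bar\mu^k,s^2I)$ and $\Sigma^k=L^k+X_k^\top X_k/T$. Here $s>0$, $X_k$ is a $T\times J$ standard Gaussian matrix with $T\ge J$, and $L^k$ is a fixed positive semidefinite matrix of rank at most $d\le J$. All $\mu^k$ and $X_k$ are independent.

**A3.** The number $M\ge2$ is an upper bound for $K$, $T$, $s$, $1/s$, $\alpha_k$, $1/\alpha_k$, $N_j$, $1/N_j$, $\|\bar\mu^k\|$ and $\|L^k\|$.

At $r=10\%$, A1 permits all margins up to $800\%$. The case $d=0$, $T=J$ of A2 is the Gaussian counterpart of the experiments of Tong et al. (2017), who used uniform entries.

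A2 also covers investors who each use the sample mean and covariance of their own $T+d+1$ draws from a Gaussian $d$-factor model, with shares scaled to unit idiosyncratic variance. To see this, condition on the factor draws and on the projection of the idiosyncratic noise onto the span of the centered factor draws. What remains random is a Gaussian mean and an independent Wishart matrix with $T$ degrees of freedom. The normalization of the covariance is absorbed into $\alpha_k$.

Investors with the same beliefs and margins hold proportional portfolios and can be merged, so $K$ counts investor types. Throughout, we write
$$\ell=K(d+1)\log M,$$
and $C$ denotes an absolute constant that may change from line to line.

**Remark 1.** A1 alone does not limit the number of equilibria. Let $K=J=2$, $\alpha_k=1$, $N=(1,1)^\top$ and $\theta_j^k=\theta\in(0,1)$. Choose $c\ge(1+2\theta)/(1-\theta)$ and set
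$$v=(c+1,c)^\top,\qquad\Sigma^1=I+vv^\top,\qquad\mu^1=(1,\theta)^\top+\Sigma^1(2,-1)^\top.$$
Give investor 2 the same beliefs with the assets interchanged. By (1), there is an equilibrium with $q=(1,1)$ and $\phi^1=(2,-1)$, and another with $q=(c+3,c+3)$ and $\phi^1=(1,0)$. Block-diagonal copies give two-investor markets with at least $2^{J/2}$ equilibria, at arbitrarily small interest rates.

**Remark 2.** For $d=0$, $T=J\to\infty$ and a fixed common $\theta$, the eigenvalue condition of Tong et al. (2017) fails with probability tending to one. By their Lemma 4, it implies $y^\top D\Sigma^ky>0$ for all $y\neq0$ and all diagonal $D$ with entries in $\{1,\theta\}$. Let half the entries equal $\theta$, and let $v$ be a unit eigenvector for the least eigenvalue of $\Sigma^k$. This eigenvalue tends to zero, $\|\Sigma^k\|$ stays bounded, and rotation invariance gives $v^\top D\Sigma^kDv\to(1-\theta)^2/4$. Hence $y=v-\epsilon Dv$ violates the inequality for a small fixed $\epsilon>0$.

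## 3 The Algorithm

The set $\mathcal G_\lambda$ is a union of polyhedra. Each asset $j$ is in one of at most $3^K$ *regimes*.

- In the *free* regime, $\pi_j^k=0$ for all $k$ and $\sum_k\phi_j^k\le\lambda N_j$.
- In a *priced* regime, $q_j\ge0$ and $\sum_k\phi_j^k=\lambda N_j$. Each investor is labeled *long* ($\pi_j^k=q_j$, $\phi_j^k\ge0$), *short* ($\pi_j^k=\theta_j^kq_j$, $\phi_j^k\le0$) or *idle* ($\phi_j^k=0$, $\theta_j^kq_j\le\pi_j^k\le q_j$). At least one investor is long.

Each regime is a polyhedron of dimension $K$, and its relative interior meets no other regime. A choice of regime for every asset is a *cell*, of dimension $KJ$.

**Lemma 1.** *Assume A1. For each $b\in(0,\infty)^K$ and $h\in\mathbb R^{KJ}$, exactly one $x\in\mathcal G_\lambda$ satisfies $\pi^k+b_k\phi^k=h^k$ for all $k$. It is continuous and piecewise linear in $(h,\lambda)$, and its coordinates for asset $j$ depend on $h$ only through $h_j=(h_j^k)_k$.*

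*Proof.* Given $q_j$, condition (1) forces $b_k\phi_j^k=(h_j^k-q_j)^+-(\theta_j^kq_j-h_j^k)^+$. The total $\sum_k\phi_j^k$ is continuous and nonincreasing in $q_j$, strictly decreasing where it is positive, and tends to $-\infty$. So exactly one $q_j\ge0$ satisfies (2). The map $(x,\lambda)\mapsto(h,\lambda)$ is therefore a bijection that is linear on each of finitely many closed polyhedra. Its inverse is continuous and piecewise linear. $\square$

**Lemma 2.** *Assume A1–A3. Every equilibrium, at any supply $\lambda N$, satisfies*
$$\sum_k\alpha_k(\phi^k)^\top\Sigma^k\phi^k\le\sum_k(\mu^k)^\top\phi^k. \tag{4}$$
*There is an event $\mathcal E$ of probability at least $1-1/(2M)$ on which all singular values of the $X_k$ lie in $[M^{-C},M^C]$ and every such equilibrium has $\|x\|\le M^C$. On $\mathcal E$, for $\lambda\ge\bar\lambda:=M^C$, only the cell in which all assets are free contains an equilibrium.*

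*Proof.* By (1) and (2), $\sum_k\pi_j^k\phi_j^k\ge q_j\sum_k\phi_j^k=\lambda q_jN_j\ge0$. Together with (3), this gives (4).

Markov's inequality bounds $\|X_k\|$ and $\|\mu^k\|$. The least singular value of $X_k$ is at least $J^{-1/2}$ times the least distance from a column to the span of the others. Each such distance stochastically dominates $|\mathcal N(0,1)|$, so the least singular value is below $\epsilon$ with probability at most $J^{3/2}\epsilon$. These bounds define $\mathcal E$. On it, (4) bounds $\phi$ and then (3) bounds $\pi$, uniformly in $\lambda$. Hence equality in (2) is impossible for $\lambda\ge\bar\lambda$. $\square$

Let $\Gamma$ be the set of pairs $(x,\lambda)$ with $\lambda\ge1$ and $x$ an equilibrium at supply $\lambda N$. The algorithm starts from a supply so large that all prices vanish, and follows $\Gamma$ to the true supply. The parameter $\lambda$ need not move monotonically.

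**Algorithm 1.** Pivoting on the supply

**Step 0:** Start in the cell where all assets are free, on the ray $\phi^k=(\alpha_k\Sigma^k)^{-1}\mu^k$, $\pi=0$, with $\lambda$ decreasing from infinity.

**Step 1:** Follow the line of solutions of (3) in the current cell until $\lambda=1$ or an inequality of the cell becomes tight.

**Step 2:** If $\lambda=1$, return $x$ and the prices $q/(1+r)$.

**Step 3:** Otherwise, test the other regimes of the asset whose inequality is tight. Move to the one in which $\Gamma$ continues, and go to Step 1.

To analyze the algorithm we need the Jacobian of (3). Fix a cell. Let $R$ be its set of priced assets, and let $I_k$ be the set of assets in which investor $k$ is not idle, including all free assets. For $j\in R\cap I_k$, put $\kappa_j^k=1$ if $k$ is long and $\kappa_j^k=\theta_j^k$ if $k$ is short.

Let $V=(V^k)_k$ be $J\times J$ matrices, and let $\mathbf V=\bigoplus_kV^k[I_k,I_k]$, with rows indexed by pairs $(k,j)$. Let $A,B\subseteq R$ have equal size. Column $j\in B$ of the matrix $U_B$ has entry $\kappa_j^k$ in each row $(k,j)$. Column $j\in A$ of $E_A$ has entry $1$ in each row $(k,j)$. All other entries are zero. Define
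$$\mathcal D_{A,B}(V)=\det\begin{pmatrix}\mathbf V&U_B\\-E_A^\top&0\end{pmatrix}.$$
If $\mathbf V$ is invertible, then
$$\mathcal D_{A,B}(V)=\det\mathbf V\cdot\det S[A,B],\qquad S=E_R^\top\mathbf V^{-1}U_R. \tag{5}$$

Use as coordinates $\phi_j^k$ for $j\in I_k$, $q_j$ for $j\in R$, and $\pi_j^k$ for $j\notin I_k$. The linear map sending these to $(\pi^k+V^k\phi^k)_k$ and $(\sum_k\phi_j^k)_{j\in R}$ has determinant $\pm\mathcal D_{R,R}(V)$. The cell lies in a level set of the second group of outputs, which does not involve $V$. We can therefore normalize Lebesgue measure $dx$ on the cell so that, for every $V$, the map $x\mapsto(\pi^k+V^k\phi^k)_k$ has Jacobian $|\mathcal D_{R,R}(V)|$. For $V^k=b_kI$ this Jacobian is
$$\Delta(b)=\prod_kb_k^{|I_k|}\prod_{j\in R}\tau_j,\qquad\tau_j=\sum_{k:\,j\in I_k}\kappa_j^k/b_k. \tag{6}$$

**Proposition 1.** *Under A1 and A2, Algorithm 1 almost surely returns an equilibrium. It visits each cell at most once, and each iteration takes $3^K(2KJ)^C$ arithmetic operations.*

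*Proof.* By (6), $\mathcal D_{R,R}$ is a nonzero polynomial in the symmetric matrices $V^k$. It is therefore almost surely nonzero at $V^k=\alpha_k\Sigma^k$, for every cell. So $\Gamma$ meets each cell in an interval of a line parametrized by $\lambda$.

By Lemma 1, the left side of (3) can be viewed as a piecewise linear map from the half-space $\mathbb R^{KJ}\times[1,\infty)$ to $\mathbb R^{KJ}$. Given the $X_k$, the vector $\mu$ has a density. Almost surely it avoids the image of every face whose image has dimension less than $KJ$. For such a regular value, the preimage $\Gamma$ is a disjoint union of polygonal loops and paths whose endpoints lie on the boundary $\lambda=1$ (Eaves and Scarf (1976)). For the same reason, no segment of $\Gamma$ runs along a cell boundary, and no point of $\Gamma$ has tight inequalities for two assets. Thus Step 3 is well defined, and it requires solving at most $3^K$ linear systems.

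By (4), the starting ray is the only unbounded piece of $\Gamma$. The path that contains it must therefore end at $\lambda=1$. $\square$

## 4 Probabilistic Analysis

Write $(n)_u=n!/(n-u)!$. The following formula is due to Drton et al. (2008, Theorem 4.5) for minors of equal size. We need unequal sizes, so we include a proof.

**Lemma 3.** *Let $W=Y^\top Y$, where $Y$ is $n\times J$ standard Gaussian and $n\ge J$. Let $H_1,\dots,H_4$ be index sets with $|H_1|=|H_2|=u$ and $|H_3|=|H_4|=u'$. Then $\mathbb E\big[\det W[H_1,H_2]\det W[H_3,H_4]\big]$ vanishes unless every index lies in an even number of the sets.*

*In that case, let $c$ indices lie in all four sets, $i$ in exactly $H_1,H_3$, and $i'$ in exactly $H_1,H_4$. Then $i$ indices lie in exactly $H_2,H_4$, and $i'$ lie in exactly $H_2,H_3$. The expectation has absolute value*
$$(n)_u(n)_{u'}\,\frac{(n+2)_c}{(n)_c}\,\frac{i!\,i'!}{(n-c)_{i+i'}}. \tag{7}$$

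*Proof.* Changing the sign of a column of $Y$ gives the first claim. The second follows from $|H_1|=|H_2|$ and $|H_3|=|H_4|$.

Take Schur complements with respect to the $c$ common columns. Their squared Gram determinant has mean $(n)_c(n+2)_c$, and the other columns become independent standard Gaussian vectors in dimension $n-c$.

A column $y$ that belongs only to $H_1$ and $H_2$ can be integrated out. Indeed, if $F$ and $G$ have $e$ columns each, then
$$\mathbb E_y\det\big([y,F]^\top[y,G]\big)=\det(F^\top G)\operatorname{tr}\big(I-G(F^\top G)^{-1}F^\top\big)=(n-c-e)\det(F^\top G).$$
Together these columns contribute $(n)_u/(n)_{c+i+i'}$. Likewise, the columns belonging only to $H_3$ and $H_4$ contribute $(n)_{u'}/(n)_{c+i+i'}$.

What remains is $\mathbb E\big[\det([F,G]^\top[F',G'])\det([F,G']^\top[F',G])\big]$, where $F,F'$ have $i$ columns and $G,G'$ have $i'$. Expand it into maximal minors of these four matrices by the Cauchy–Binet and Laplace formulas. Distinct maximal minors of a Gaussian matrix are uncorrelated, so each matrix must use the same row set in both determinants. The row sets then satisfy
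$$S_F\sqcup S_G=S_{F'}\sqcup S_{G'},\qquad S_F\sqcup S_{G'}=S_{F'}\sqcup S_G,$$
which forces $S_F=S_{F'}$ and $S_G=S_{G'}$. There are $(n-c)_{i+i'}/(i!\,i'!)$ such choices, and each contributes $(i!\,i'!)^2$. Multiplying all the factors gives (7). $\square$

The next proposition is where the constant in A1 is needed. Put $\Lambda(\beta)=n!\,e^\beta\beta^{-n}$. Since $\beta^{n-u}/(n-u)!\le e^\beta$, we have $(n)_u\le\Lambda(\beta)\beta^u$ for every $\beta>0$.

**Proposition 2.** *Assume A1. Let $V^k=a_kY_k^\top Y_k$, where $a_k>0$ and the $Y_k$ are independent $n\times J$ standard Gaussian matrices with $n\ge J$. Let $\beta_k>0$ be arbitrary and put $b_k=a_k\beta_k$. For every cell and all $A,B\subseteq R$ of equal size,*
$$\mathbb E\,\mathcal D_{A,B}(V)^2\le6^{|A\setminus B|}(n+2)^{7K}\prod_k\Lambda(\beta_k)^2b_k^{2|I_k|}\prod_{j\in A}\tau_j\prod_{j\in B}\tau_j .$$

*Proof.* Expanding along the border gives
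$$\mathcal D_{A,B}=\sum_{f_1,f_2}\pm\prod_{j\in B}\kappa_j^{f_1(j)}\prod_k\det V^k\big[I_k\setminus f_1^{-1}(k),\,I_k\setminus f_2^{-1}(k)\big].$$
Here $f_1$ and $f_2$ assign a non-idle investor to each asset of $B$ and of $A$, respectively, with $|f_1^{-1}(k)|=|f_2^{-1}(k)|$ for all $k$. The square is a sum over $(f_1,f_2,f_3,f_4)$, where $f_3$ is defined on $B$ and $f_4$ on $A$.

Call $\{t:f_t(j)=k\}$ the *role* of investor $k$ in asset $j$. By Lemma 3, a term has zero mean unless all roles have even size. For a surviving term, let $c_k,i_k,i_k'$ be the counts of Lemma 3 for investor $k$, and put $n_k=n-c_k$. Investor $k$ then has each of the roles $\{1,3\}$ and $\{2,4\}$ exactly $i_k$ times, and each of $\{1,4\}$ and $\{2,3\}$ exactly $i_k'$ times. The total number of nonempty roles is $|I_k|-c_k\le n_k$.

Fix the triples $(n_k,i_k,i_k')$, which can be done in at most $(n+1)^{3K}$ ways. Define nonnegative numbers by
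$$y_{k1}^2=i_k/n_k,\qquad y_{k2}^2=i_k'/n_k,\qquad y_{k0}^2=1-2y_{k1}^2-2y_{k2}^2,$$
with $y_{k1}=y_{k2}=0$ if $n_k=0$. We use the convention $0^0=1$.

*The factor of one investor.* Let $\sigma=y_{k1}^2+y_{k2}^2\le1/2$. The multinomial distribution with $n_k$ trials and probabilities $(y_{k1}^2,y_{k2}^2,1-\sigma)$ has a mode at $(i_k,i_k',n_k-i_k-i_k')$. This outcome therefore has probability at least $(n+1)^{-2}$. Also, $(1-\sigma)^{1-\sigma}\le(1-2\sigma)^{(1-2\sigma)/2}$, because $(1-\sigma)\log(1-\sigma)$ is convex and vanishes at zero. Hence
$$\frac{i_k!\,i_k'!}{(n_k)_{i_k+i_k'}}\le(n+1)^2\,y_{k1}^{2i_k}\,y_{k2}^{2i_k'}\,y_{k0}^{\,n_k-2i_k-2i_k'}.$$

In (7) we have $(n+2)_c/(n)_c\le(n+2)^2$ and $a_k^{u+u'}(n)_u(n)_{u'}\le\Lambda(\beta_k)^2b_k^{u+u'}$. The exponent $u+u'$ equals $2|I_k|$ minus half the total size of the investor's roles. Since $y_{k0}\le1$, the expectation for investor $k$ is at most $(n+2)^4\Lambda(\beta_k)^2b_k^{2|I_k|}$ in absolute value, multiplied by one weight for each nonempty role:

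| Role | $\{1,2\},\{3,4\}$ | $\{1,3\},\{2,4\}$ | $\{1,4\},\{2,3\}$ | $\{1,2,3,4\}$ |
|---|---|---|---|---|
| Weight | $y_{k0}/b_k$ | $y_{k1}/b_k$ | $y_{k2}/b_k$ | $y_{k0}/b_k^2$ |

*The factor of one asset.* Keep these weights fixed and sum over all quadruples with even roles, dropping the counting constraints. The sum factorizes over assets. For $j\in A\cap B$, put $e_k=\kappa_j^k/b_k$, and let sums run over non-idle investors. The factor of asset $j$ is
$$G_j=\sum_{k\ne l}\Big[e_ke_l(y_{k0}y_{l0}+y_{k2}y_{l2})+(\kappa_j^k)^2\frac{y_{k1}y_{l1}}{b_kb_l}\Big]+\sum_ke_k^2y_{k0}.$$

Kantorovich's inequality states that, for weights $w_k\ge0$ and numbers $\kappa_k\in[\theta,1]$,
$$\Big(\sum w_k\kappa_k^2\Big)\Big(\sum w_k\Big)\le\frac{(1+\theta)^2}{4\theta}\Big(\sum w_k\kappa_k\Big)^2.$$
At $\theta=3-2\sqrt2$ the constant equals $2$. Taking $w_k=y_{k1}/b_k$ and subtracting the diagonal terms gives
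$$\sum_{k\ne l}(\kappa_j^k)^2\frac{y_{k1}y_{l1}}{b_kb_l}\le2\sum_{k\ne l}e_ke_ly_{k1}y_{l1}+\sum_ke_k^2y_{k1}^2 .$$
The Cauchy–Schwarz inequality gives $y_{k0}y_{l0}+2y_{k1}y_{l1}+y_{k2}y_{l2}\le1$. Moreover, $y_{k0}+y_{k1}^2\le(1-2y_{k1}^2)^{1/2}+y_{k1}^2\le1$. Therefore $G_j\le(\sum_ke_k)^2=\tau_j^2$.

For $j\in B\setminus A$, the only nonempty role is $\{1,3\}$, and the factor is at most $\sum_k(\kappa_j^k)^2/b_k\le\tau_j$. For $j\in A\setminus B$, it is $\{2,4\}$, and the factor is at most $\sum_k1/b_k\le6\tau_j$. Multiplying these bounds and summing over the triples proves the result. $\square$

We will apply Proposition 2 after conditioning on part of each Gaussian matrix. A standard consequence of Mehler's formula bounds the cost of doing so.

**Lemma 4.** *Let $F(y,\eta)$ be a polynomial in independent standard Gaussian vectors $y\in\mathbb R^a$ and $\eta$, of degree at most $D$ in $y$. For every $y_0$,*
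$$\mathbb EF(y_0,\eta)^2\le e\,(2+a+\|y_0\|^2)^D\,\mathbb EF(y,\eta)^2.$$

*Proof.* Expand $F$ in the orthonormal Hermite polynomials $\mathrm{He}_\iota(y)$. By Cauchy–Schwarz, the inequality holds with the factor $\sum_{|\iota|\le D}\mathrm{He}_\iota(y_0)^2$. For $0<t<1$, Mehler's formula bounds this sum by
$$t^{-D}\sum_\iota t^{|\iota|}\mathrm{He}_\iota(y_0)^2=t^{-D}(1-t^2)^{-a/2}e^{t\|y_0\|^2/(1+t)}.$$
Take $t=1/(2+a+\|y_0\|^2)$. $\square$

We now define the comparison market. A *parameter* is a triple $\xi=(b,\omega,\nu)$ with $b_k,\omega_k>0$ and $\nu^k\in\bar\mu^k+\operatorname{range}L^k$. It has at most $K(d+2)$ degrees of freedom. The *decoupled equilibrium* $x_\xi=(\phi_\xi,\pi_\xi)\in\mathcal G_\lambda$ is the state of Lemma 1 for
$$h^k=\nu^k+\omega_kZ^k,$$
where the $Z^k\sim\mathcal N(0,I)$ are independent. Its $J$ asset markets are independent. Let $g_\omega$ denote the density of $\mathcal N(0,\omega^2I)$. By (6), $x_\xi$ has on each cell the density
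$$\rho_\xi(x)=\Delta(b)\prod_kg_{\omega_k}(\pi^k+b_k\phi^k-\nu^k). \tag{8}$$

Each state $x$ of the original market has its own parameter. Let $u^k=\phi^k/\|\phi^k\|$, or the first coordinate vector if $\phi^k=0$, and let $\chi_k=\|X_ku^k\|$. Define $\xi(x)$ by
$$b_k=\frac{\alpha_k\chi_k}{\sqrt T},\qquad\omega_k^2=s^2+\frac{b_k^2\|\phi^k\|^2}{T},\qquad\nu^k=\bar\mu^k-\alpha_kL^k\phi^k, \tag{9}$$
and define the *residuals*
$$\delta_k(x)=1-\frac{b_k}{\alpha_k}-\frac{b_k\,(\phi^k)^\top(\pi^k+b_k\phi^k-\nu^k)}{T\omega_k^2}. \tag{10}$$

If $x$ and the $\chi_k$ obey the bounds of Lemma 2, then $\xi(x)$ lies in the convex set
$$M^{-C}\le b_k\le M^C,\qquad s\le\omega_k\le M^C,\qquad\|\nu^k-\bar\mu^k\|\le M^C.$$
For such $x$, the function $\log\rho_\xi(x)$ is $M^C$-Lipschitz in $\xi$ on this set. Fix a net $\Xi$ of the set with mesh $M^{-C_1}$, and let $\hat\xi(x)$ be the point of $\Xi$ nearest to $\xi(x)$, with ties broken in a fixed way. For a large enough absolute constant $C_1\geq1$,
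$$|\Xi|\le e^{C\ell},\qquad\rho_{\xi(x)}(x)\le2\rho_{\hat\xi(x)}(x). \tag{11}$$

Finally, for an equilibrium in the interior of a cell, let $\dot x$ be its derivative with respect to $\lambda$ along $\Gamma$, and put
$$\mathcal W(x)=(1+\|\dot x\|)\exp\Big(\frac T2\sum_k\delta_k(x)^2\Big).$$
For fixed $\lambda$, almost surely every equilibrium is interior to a cell.

**Proposition 3.** *Assume A1–A3. For every $\lambda\ge1$, every $\xi\in\Xi$ and every Borel set $\mathcal B\subseteq\mathcal G_\lambda$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_x\mathcal W(x)\Big]\le e^{C\ell}\,\mathbb P(x_\xi\in\mathcal B),$$
*where the sum is over the equilibria $x\in\mathcal B$ at supply $\lambda N$ with $\hat\xi(x)=\xi$.*

*Proof.* Both sides are additive over cells, so assume that $\mathcal B$ lies in one cell.

*Step 1: decomposing the samples.* Fix a state $x$. Rotating $\mathbb R^T$ so that $X_ku^k$ points along the first axis gives
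$$X_k^\top X_k=(\chi_ku^k+z^k)(\chi_ku^k+z^k)^\top+\eta_k^\top\eta_k. \tag{12}$$
Here $\chi_k$ has the chi density
$$p_T(\chi)=\frac{\chi^{T-1}e^{-\chi^2/2}}{2^{T/2-1}\Gamma(T/2)}.$$
The vector $z^k$ and the $T-1$ rows of $\eta_k$ are standard Gaussian in $(u^k)^\perp$, and all these variables are independent. The quantities (9) and (10) depend only on $x$ and the $\chi_k$. Below, $b,\omega,\nu$ denote the values (9).

*Step 2: changing variables.* Let $V^k=\alpha_k\Sigma^k$. Differentiating (2) and (3) within the cell gives
$$\dot q_R=-S^{-1}N_R,\qquad(\dot\phi^k_{I_k})_k=-\mathbf V^{-1}U_R\dot q_R,\qquad\dot\pi^k=-V^k\dot\phi^k.$$
On $\mathcal E$, Cramer's rule and (5) therefore give
$$|\mathcal D_{R,R}|(1+\|\dot x\|)\le M^C\mathcal D^*,\qquad\mathcal D^*=|\mathcal D_{R,R}|+\sum_{i,j\in R}|\mathcal D_{R\setminus\{i\},R\setminus\{j\}}|.$$
Given the $X_k$, use (3) to change variables from $\mu$ to $x$. By Fubini's theorem, the expectation in the proposition is at most
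$$M^C\int_{\mathcal B}\mathbb E\Big[\mathbf 1\cdot\mathcal D^*\prod_ke^{T\delta_k^2/2}\,g_s(\pi^k+\alpha_k\Sigma^k\phi^k-\bar\mu^k)\Big]dx. \tag{13}$$
Here $\mathbf 1$ indicates that $\|x\|\le M^C$, $M^{-C}\le\chi_k\le M^C$, $\|z^k\|\le M^C$ and $\hat\xi(x)=\xi$. The three bounds are consequences of $\mathcal E$. Since $\eta_k\phi^k=0$, the only factor in (13) that depends on the $\eta_k$ is $\mathcal D^*$.

*Step 3: integrating over $\eta$.* Put $n=T+d$. By (12), $V^k=(\alpha_k/T)Y_k^\top Y_k$ for an $n\times J$ matrix $Y_k$. Its first $d$ rows form a factor of $TL^k$, its next row is $\chi_ku^k+z^k$, and its remaining rows are those of $\eta_k$.

Given $\chi_k$ and $z^k$, this is a standard Gaussian matrix in which the first $d+1$ rows and the $u^k$-components of the other rows have been prescribed. There are at most $M^C$ prescribed coordinates, and their norm is at most $M^C$.

Regard the prescribed coordinates as variables. Then $Y_k^\top Y_k-\eta_k^\top\eta_k$ has rank at most $d+3$ and entries of degree at most two. Expanding in minors of this perturbation shows that $\mathcal D_{A,B}$ has degree at most $2K(d+3)$ in these variables.

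Apply Lemma 4, and then Proposition 2 with $a_k=\alpha_k/T$ and $\beta_k=\sqrt T\chi_k$. Since $\tau_j\ge M^{-C}$, we obtain
$$\mathbb E_\eta\mathcal D^*\le e^{C\ell}\Delta(b)\prod_k\Lambda(\sqrt T\chi_k). \tag{14}$$
This bound does not involve $z^k$, so we now drop the restriction on $\|z^k\|$.

*Step 4: integrating over $z$.* Omit the index $k$ and set
$$\sigma=b\|\phi\|/\sqrt T,\qquad t=\sqrt T-\chi,\qquad v=\pi+b\phi-\nu,\qquad a=u^\top v.$$
By (12), the argument of $g_s$ in (13) is $v-\sigma tu+\sigma z$. On $u^\perp$, integration over $z$ raises the variance from $s^2$ to $s^2+\sigma^2=\omega^2$. Along $u$ we use the identity
$$\frac{(a-\sigma t)^2}{s^2}+t^2=\frac{a^2}{\omega^2}+\frac{\omega^2}{s^2}\Big(t-\frac{\sigma a}{\omega^2}\Big)^2,$$
in which $t-\sigma a/\omega^2=\sqrt T\delta$ by (10). As $\omega\ge s$, it follows that
$$e^{T\delta^2/2}\,\mathbb E_z\,g_s(v-\sigma tu+\sigma z)\le\frac\omega s\,e^{t^2/2}g_\omega(v). \tag{15}$$

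*Step 5: integrating over $\chi$.* Direct substitution gives
$$p_T(\chi)\Lambda(\sqrt T\chi)=\frac{n!\,e^{T/2}}{2^{T/2-1}\Gamma(T/2)\,T^{n/2}}\;\chi^{-d-1}e^{-t^2/2}. \tag{16}$$
By Stirling's formula, the fraction is at most $CT(T+d)^d$. The factors $e^{\pm t^2/2}$ in (15) and (16) cancel. Combining (14)–(16) with (8), we find that (13) is at most
$$e^{C\ell}\int_{\mathcal B}\int\mathbf 1\cdot\rho_{\xi(x)}(x)\,d\chi\,dx .$$
Where the indicator is nonzero, $\rho_{\xi(x)}(x)\le2\rho_\xi(x)$ by (11). The range of $\chi$ has volume at most $M^{CK}$. So the last expression is at most $e^{C\ell}\int_{\mathcal B}\rho_\xi(x)\,dx$, as claimed. $\square$

We can now prove the two main results.

**Theorem 1.** *Assume A1–A3. With probability at least $1-1/M$, the market has at most $M^{CK(d+1)}$ equilibria, and Algorithm 1 returns an exact equilibrium after at most $M^{CK(d+1)}$ real arithmetic operations.*

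*Proof.* Take $\mathcal B=\mathcal G_1$ in Proposition 3 and sum over $\Xi$. This gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{equilibria }x}\mathcal W(x)\Big]\le e^{C\ell}. \tag{17}$$
Since $\mathcal W\ge1$, this bounds the expected number of equilibria on $\mathcal E$.

Let $n_\Gamma$ be the number of bounded segments of $\Gamma$. For $0<\epsilon<1/M$, let $\mathcal B_{\epsilon,\lambda}\subseteq\mathcal G_\lambda$ consist of the states at which some inequality defining their cell has slack at most $\epsilon$.

On $\mathcal E$, each bounded segment has an upper endpoint in $(1,\bar\lambda]$ at which an inequality is tight. Along the segment, the slack of that inequality changes at a rate at most $M^C(1+\|\dot x\|)$. Hence
$$n_\Gamma\le M^C\liminf_{\epsilon\to0}\frac1\epsilon\int_1^{\bar\lambda}\ \sum_{x\in\mathcal B_{\epsilon,\lambda}:\,(x,\lambda)\in\Gamma}(1+\|\dot x\|)\,d\lambda. \tag{18}$$

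We claim that $\mathbb P(x_\xi\in\mathcal B_{\epsilon,\lambda})\le3^KM^C\epsilon$ for $\xi\in\Xi$. Fix an asset $j$, one of its regimes, and one of the at most $2K+1$ inequalities of that regime. If only one investor is non-idle, that investor's inequality $\phi_j^k\ge0$ has slack $\lambda N_j>\epsilon$ and can be ignored.

Any other slack can be changed by one unit through a displacement of norm at most $2\sqrt K$ in the affine hull of the regime. One transfers a share between two non-idle investors, or moves the price together with the valuations tied to it, or moves an idle valuation, or moves a holding of a free asset.

Within the regime, the slack is thus an affine function of $h_j$ whose gradient has norm at least $M^{-C}$. Since $\omega_k\ge s$, this affine function is Gaussian with standard deviation at least $M^{-C}$. It lies in $[0,\epsilon]$ with probability at most $M^C\epsilon$. A union bound proves the claim.

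Take expectations in (18), using Fatou's lemma and Proposition 3 summed over $\Xi$. We obtain $\mathbb E[\mathbf 1_{\mathcal E}n_\Gamma]\le e^{C\ell}$. By Markov's inequality, each of the two counts exceeds $4Me^{C\ell}$ on $\mathcal E$ with probability at most $1/(4M)$. Lemma 2 and Proposition 1 complete the proof. $\square$

**Theorem 2.** *Assume A1–A3. There is an absolute constant $C_0$ with the following property. For each $\xi\in\Xi$, let $\mathcal B_\xi\subseteq\mathcal G_1$ be a deterministic Borel set with $\mathbb P(x_\xi\in\mathcal B_\xi)\le e^{-C_0\ell}$. Then, with probability at least $1-1/M$, every equilibrium $x$ satisfies*
$$\|\hat\xi(x)-\xi(x)\|\le1/M,\qquad x\notin\mathcal B_{\hat\xi(x)},\qquad\sum_k\delta_k(x)^2\le C_0\ell/T.$$

*Proof.* The first statement holds on $\mathcal E$. By Proposition 3, the second fails on $\mathcal E$ with probability at most $|\Xi|e^{C\ell-C_0\ell}$, which is at most $1/(4M)$ for large $C_0$. By (17), outside a further event of probability $1/(4M)$, all equilibria have $\mathcal W(x)\le4Me^{C\ell}$. Taking logarithms gives the third statement. $\square$

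To obtain deterministic equations for the parameter, differentiate the solution in Lemma 1. This gives
$$b_k\frac{\partial\phi_j^k}{\partial h_j^k}=\begin{cases}1-\kappa_j^k/(b_k\tau_j),&j\in R\cap I_k,\\1,&j\notin R,\\0,&j\notin I_k.\end{cases} \tag{19}$$
Let $\mathrm{df}_k(\xi)$ be the expectation of (19) at $x_\xi$, summed over $j$. Then $\sum_k\mathrm{df}_k$ is the expected number of nonzero positions minus the expected number of positive prices.

**Corollary 1.** *Assume A1 and A2. Fix $K,d,s$ and the $\alpha_k$. Let $J\to\infty$ with $J/T\to\gamma\in(0,1)$, and let $|\bar\mu_j^k|$, $N_j$, $1/N_j$ and $\|L^k\|$ stay bounded. For each $J$, let $\Psi$ be a deterministic 1-Lipschitz function of the state.*

*With probability tending to one, every equilibrium $x$ has a parameter $\xi$, with $b_k,\omega_k$ in a fixed compact subset of $(0,\infty)$, such that*
$$\omega_k^2=s^2+\frac{b_k^2}{T}\mathbb E\|\phi_\xi^k\|^2+O(\varepsilon),\qquad b_k=\alpha_k\Big(1-\frac{\mathrm{df}_k(\xi)}T\Big)+O(\varepsilon), \tag{20}$$
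$$\frac{\|\nu^k-\bar\mu^k+\alpha_kL^k\mathbb E\phi_\xi^k\|}{\sqrt J}=O(\varepsilon),\qquad\frac{|\Psi(x)-\mathbb E\Psi(x_\xi)|}{\sqrt J}=O(\varepsilon),$$
*where $\varepsilon=\sqrt{(\log J)/J}$.*

*Proof.* For large $J$ we may take $M=T$. With probability tending to one, the singular values of $X_k/\sqrt T$ lie within $o(1)$ of $[1-\sqrt\gamma,1+\sqrt\gamma]$ (Davidson and Szarek (2001)), and $\|\mu^k\|=O(\sqrt J)$. Then (4) gives $\|\phi\|=O(\sqrt J)$. By (9), $b_k$ and $\omega_k$ lie in a compact subset of $(0,\infty)$, and $\|\nu^k\|=O(\sqrt J)$.

For such parameters, $x_\xi$ is an $O(1)$-Lipschitz function of $Z$, because $\partial q_j/\partial h_j^k$ is either $0$ or $1/(b_k\tau_j)\le6$. Also $\mathbb E\|\phi_\xi\|^2=O(J)$, by the argument for (4). Consider the functions $\Psi$, $\|\phi^k\|$ and $\|\phi^k\pm Z^k\|$, and the inner products of $\phi^k$ with an orthonormal basis of $\operatorname{range}L^k$. Given $\xi$, all are functions of the state.

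By Gaussian concentration, these functions have variance $O(1)$, and they lie within $O(\sqrt{\log J})$ of their means outside a set $\mathcal B_\xi$ of probability at most $e^{-C_0\ell}$. By squaring and polarization, $\|\phi^k\|^2$ and $(\phi^k)^\top Z^k$ then lie within $O(J\varepsilon)$ of their means. Gaussian integration by parts gives $\mathbb E(\phi_\xi^k)^\top Z^k=\omega_k\mathrm{df}_k/b_k$.

Take $\mathcal B_\xi=\emptyset$ for all other parameters, apply Theorem 2, and substitute these estimates into (9) and (10). $\square$

For one regularized regression, equations of the form (20) are familiar from Bayati and Montanari (2012). Here they hold at every equilibrium, with no monotonicity or uniqueness assumed. Sampling error in the covariances widens the disagreement about means from $s$ to $\omega_k$. It also lowers effective risk aversion from $\alpha_k$ to $b_k$, by an amount that grows with the number of positions the investor holds.

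## 5 Sensitivity Analysis

Equations (20) reveal two opposing effects of margins. Margins discourage short sellers, which raises prices as in Miller (1977). They also close positions, which raises effective risk aversion and lowers prices. The second effect is an equilibrium counterpart of the regularization by short-sale constraints found by Jagannathan and Ma (2003). It differs from the informational mechanism by which such constraints lower prices in Bai et al. (2006).

We compare the two effects in a symmetric market. Let $K\ge2$, $d=0$, $\alpha_k=\alpha$, $\bar\mu_j^k=\bar\mu$, $N_j=K\bar n$ and $\theta_j^k=\theta$, with common margin $m$. The margin cost per share at $q_j=\bar\mu$ is
$$w=(1-\theta)\bar\mu=\frac{r(1+m)\bar\mu}{1+r}.$$
Define
$$\gamma'=\gamma\Big(1-\frac1K\Big),\qquad b_0=\alpha(1-\gamma'),\qquad v^2=\frac{(1-1/K)s^2+\gamma'b_0^2\bar n^2}{1-\gamma'},\qquad\zeta=\frac{b_0\bar n}{v}.$$
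Let $Q$ be the upper tail function of the standard normal density $g_1$.

**Theorem 3.** *Consider this market under A2, and fix $K,\alpha,\bar n,s$ and $\gamma\in(0,1)$. For every $\epsilon>0$ there is $w_0>0$ such that the following holds for any fixed $w\in(0,w_0]$ and $\bar\mu\ge1/w$. As $J\to\infty$ with $J/T\to\gamma$, with probability tending to one every equilibrium satisfies*
$$\Big|\frac1J\sum_jq_j-(\bar\mu-b_0\bar n)-w\Big[Q(\zeta)-\frac{\gamma'}{1-\gamma'}\,\zeta g_1(\zeta)\Big]\Big|\le\epsilon w. \tag{21}$$
*There is $s^*>0$ such that the expression in square brackets is negative for $s<s^*$ and positive for $s>s^*$.*

*Proof.* A1 holds for small $w_0$, since $\theta\ge1-w^2$. Apply Corollary 1 to $\Psi=J^{-1/2}\sum_j\max_k\pi_j^k$. The decoupled assets are identically distributed, so we drop the index $j$. By compactness and continuity, it suffices to prove the expansion for $\mathbb Eq$ at the exact solutions of
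$$\omega_k^2=s^2+\gamma\,\mathbb E(b_k\phi^k)^2,\qquad b_k=\alpha\Big(1-\gamma\,\mathbb E\Big[b_k\frac{\partial\phi^k}{\partial h^k}\Big]\Big) \tag{22}$$
that arise as limits of equilibrium parameters.

These solutions have $\alpha(1-\gamma)\le b_k\le\alpha$ by (19). The right side of (4) is at most $\bar\mu JK\bar n+O(\sqrt J)\|\phi\|$, so (9) also gives $\omega_k^2=O(\bar\mu)$. All estimates below are for $w\to0$, uniformly in $\bar\mu\ge1/w$.

The event $q=0$ requires $h^k\le\alpha\bar n$ for some $k$. Its probability is exponentially small in $\bar\mu$, so it contributes $o(w)$ to each expectation below. Put $c^k=q-\pi^k\in[0,wq/\bar\mu]$ and $t_k=b_k^{-1}/\sum_lb_l^{-1}$. When $q>0$, we have $q\le\max_lh^l$ and
$$b_k\phi^k=h^k-q+c^k,\qquad q=\sum_lt_l(h^l+c^l)-\frac{K\bar n}{\sum_lb_l^{-1}}. \tag{23}$$
Hence $c^k=O(w)$ and $q/\bar\mu\to1$ in $L^2$.

Let $q'$ be the price that clears the market without investor $k$. It is independent of $h^k$, and when positive it satisfies (23) with $k$ omitted from the sums and weights. By uniqueness in Lemma 1,
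$$\phi^k=0\iff\theta q'\le h^k\le q'. \tag{24}$$
The density of $h^k$ is at most $1/s$, so $\mathbb P(\phi^k=0)=O(w)$.

Now (19) and (22) give $b_k=\alpha(1-\gamma+\gamma t_k)+O(w)$. The differences $b_k-b_l$ and $t_k-t_l$ have opposite signs, so both are $O(w)$. Thus $t_k=1/K+O(w)$ and $b_k=b_0+O(w)$. Substituting (23) into the first equation of (22) gives
$$\omega_k^2=s^2+\gamma\Big[b_0^2\bar n^2+\Big(1-\frac2K\Big)\omega_k^2+\frac1{K^2}\sum_l\omega_l^2\Big]+O\big(w(1+\max_l\omega_l^2)\big).$$
The linear part is a nonnegative matrix with row sums $\gamma'<1$. It follows that $(1-1/K)\omega_k^2\to v^2$.

By (23), $b_k\phi^k$ converges in $L^2$ to a variable with law $\mathcal N(b_0\bar n,v^2)$, and $h^k-q'$ converges to $K/(K-1)$ times that variable. Since $c^k=wq/\bar\mu$ for short positions and $c^k=0$ for long ones,
$$\mathbb Ec^k=wQ(\zeta)+o(w).$$
Integrating the density of $h^k$ over the interval (24), whose length is $wq'/\bar\mu$, gives
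$$\mathbb P(\phi^k=0)=w(1-1/K)\,g_1(\zeta)/v+o(w).$$

When $q>0$, the sum of (19) over $k$ is almost surely the number of nonzero positions minus one. Averaging the second equation of (22) therefore yields
$$\bar b:=\frac1K\sum_kb_k=b_0+\alpha\gamma'w\,g_1(\zeta)/v+o(w).$$
Finally, average the first identity in (23) over $k$ and take expectations:
$$\mathbb Eq=\bar\mu+\frac1K\sum_k\mathbb Ec^k-\bar b\bar n-\frac1K\sum_k(b_k-\bar b)(\mathbb E\phi^k-\bar n)+o(w).$$
The last sum is $O(w)\cdot o(1)$. As $\alpha\bar n/v=\zeta/(1-\gamma')$, this proves (21).

The ratio $Q(\zeta)/(\zeta g_1(\zeta))$ decreases strictly from infinity and is less than $\zeta^{-2}$. As $s$ increases from zero to infinity, $\zeta^{-2}$ increases from $\gamma'/(1-\gamma')$ to infinity. So the bracket in (21) changes sign exactly once, from negative to positive. $\square$

The number $Q(\zeta)$ is the limiting fraction of short positions as the margin cost vanishes. For $\gamma'=1/2$, for example, a small margin cost raises the average price if more than about $23\%$ of positions are short, and lowers it if fewer are.

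## 6 Conclusions

For independent Gaussian and Wishart beliefs and margins satisfying A1, we have compared all equilibria of the margin-constrained CAPM with the equilibrium of a decoupled market. With a fixed number of investor types and factors, the comparison gives polynomial high-probability bounds on the number of equilibria and on the cost of computing one exactly. In large symmetric markets it also determines the sign of the price effect of small margin costs.

Several questions remain open. The exponent in Theorem 1 grows linearly with $K$, so the bound is not polynomial when the number of investor types grows with the number of assets. Our proofs use Gaussian samples. They establish neither uniqueness of the equilibrium nor convergence of tâtonnement. We also do not know whether the constant in A1 is necessary for the theorems.

## References

Asgari, K., A. Montanari, B. Saeed. 2025. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

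Bai, Y., E.C. Chang, J. Wang. 2006. Asset prices under short-sale constraints. Working paper.

Bárány, I., S. Vempala, A. Vetta. 2007. Nash equilibria in random games. *Random Structures & Algorithms* **31** 391–405.

Bayati, M., A. Montanari. 2012. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory* **58** 1997–2017.

Chen, X., D. Paparas, M. Yannakakis. 2017. The complexity of non-monotone markets. *Journal of the ACM* **64** Article 20.

Collevecchio, A., G. Lugosi, A. Vetta, R.-R. Zhang. 2025. Finding a Nash equilibrium of a random win-lose game in expected polynomial time. arXiv:2510.12846.

Davidson, K.R., S.J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 317–366.

De Martino, A., M. Marsili, I. Pérez Castillo. 2007. Typical properties of large random economies with linear activities. *Macroeconomic Dynamics* **11**(S1) 34–61.

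Drton, M., H. Massam, I. Olkin. 2008. Moments of minors of Wishart matrices. *The Annals of Statistics* **36** 2261–2283.

Eaves, B.C., H. Scarf. 1976. The solution of systems of piecewise linear equations. *Mathematics of Operations Research* **1** 1–27.

Garg, J., R. Mehta, M. Sohoni, V.V. Vazirani. 2015. A complementary pivot algorithm for market equilibrium under separable, piecewise-linear concave utilities. *SIAM Journal on Computing* **44** 1820–1847.

Jagannathan, R., T. Ma. 2003. Risk reduction in large portfolios: Why imposing the wrong constraints helps. *The Journal of Finance* **58** 1651–1683.

Jarrow, R. 1980. Heterogeneous expectations, restrictions on short sales, and equilibrium asset prices. *The Journal of Finance* **35** 1105–1113.

Kondor, I., G. Papp, F. Caccioli. 2019. Analytic approach to variance optimization under an $\ell_1$ constraint. *The European Physical Journal B* **92** Article 8.

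Lemke, C.E. 1965. Bimatrix equilibrium points and mathematical programming. *Management Science* **11** 681–689.

Lintner, J. 1969. The aggregation of investor's diverse judgments and preferences in purely competitive security markets. *The Journal of Financial and Quantitative Analysis* **4** 347–400.

Ma, C., J. Hu, Y. Xu. 2018. Margins on short sales and equilibrium price indeterminacy. *Journal of Mathematical Economics* **74** 79–92.

McLennan, A. 2005. The expected number of Nash equilibria of a normal form game. *Econometrica* **73** 141–174.

Miller, E.M. 1977. Risk, uncertainty, and divergence of opinion. *The Journal of Finance* **32** 1151–1168.

Smale, S. 1983. On the average number of steps of the simplex method of linear programming. *Mathematical Programming* **27** 241–262.

Spielman, D.A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* **51** 385–463.

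Thrampoulidis, C., S. Oymak, B. Hassibi. 2015. Regularized linear regression: A precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory* 1683–1709.

Tong, J., J. Hu, J. Hu. 2017. Computing equilibrium prices for a capital asset pricing model with heterogeneous beliefs and margin-requirement constraints. *European Journal of Operational Research* **256** 24–34.
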